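# An Exact Criterion for the Irrelevance of Observations in Directed Acyclic Networks of Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cano, Delgado and Moral proved from six axioms on valuations that, in a polytree, a d-separated observation does not alter the 'a posteriori' valuation of a single variable. This paper determines what the same axioms imply for arbitrary directed acyclic graphs and arbitrary sets of variables. The answer is not d-separation. As long as the contradiction does not arise, the axioms force observations on $I$ to be irrelevant to $K$ given observations on $J$ if and only if each node of $I$ is cut off from $K$, in the ancestral moral graph, by at most one node of $J$. The sixth axiom is unnecessary when $J$ is nonempty. This is one case of a general result: for every family of sets, closed under subsets, on which the combined evidence is assumed absorbent, we give a necessary and sufficient graphical condition for two sets of evidence to produce the same 'a posteriori' valuation. The family of all sets gives d-separation. A form of sufficiency that holds up to scalars needs only the Shenoy–Shafer axioms and neutral elements. For each graph and family, necessity is witnessed by a single strictly positive probabilistic network with symmetries. We also characterize the graphs on which the original theorem remains true.

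**KEYWORDS:** ***causal network, valuation, d-separation, loops, absorbent valuation, irrelevance, completeness***

## 1. INTRODUCTION

Cano, Delgado and Moral [1] carried Pearl's causal networks [2] over to the abstract valuations of Shenoy and Shafer [3]. Their work culminates in a coherence theorem [1, Proposition 12]. Suppose that the graph has no loops (undirected cycles), that $J$ is observed and d-separates $I$ from $K$, and that the contradiction does not arise. Then observing a variable of $I$ leaves the 'a posteriori' valuation of each variable of $K$ unchanged. The proof follows the messages along the only path between two nodes, so it says nothing about graphs with loops. Here we find exactly which statements of this kind follow from the axioms in an arbitrary graph.

We first fix the notation and the examples.

**NOTATION** Let $N=\{1,\dots,n\}$. The variable $X_i$ takes values in a finite set $U_i$, and $U_I=\prod_{i\in I}U_i$. Throughout, $G$ is a directed acyclic graph on $N$.

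- $P(v)$ is the set of parents of $v$, and $F(v)=P(v)\cup\{v\}$ is its *family*. We put $F(B)=\bigcup_{v\in B}F(v)$.
- A set $A$ is *ancestral* if $F(A)=A$. The least ancestral set containing $L$ is $A(L)$.
- For ancestral $A$, the *moral graph* $M(A)$ has vertex set $A$. Two nodes are adjacent when both lie in some $F(v)$ with $v\in A$.
- In an undirected graph, a set $S$ not meeting $\{x\}\cup K$ *separates* $x$ from $K$ if every path from $x$ to $K$ meets $S$. The set $S$ may be empty. Paths do not repeat nodes.
- For pairwise disjoint $I,J,K$, we write $D(I,J,K)=0$ when $J$ d-separates $I$ from $K$. By Lauritzen, Dawid, Larsen and Leimer [4], this holds if and only if $J$ separates every node of $I$ from $K$ in $M(A(I\cup J\cup K))$.
- $J\triangle J'$ is the symmetric difference of $J$ and $J'$.

**EXAMPLE 1** Given a commutative semiring $R$, take as valuations on $I$ the maps $U_I\to R$. They are combined by pointwise product and marginalized by summation. Possibility Theory is the case $([0,1],\max,\min)$. Probability Theory is the case of the non-negative reals, with maps identified when they differ by a positive factor.

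**EXAMPLE 2** In the Theory of Belief Functions, valuations are mass assignments on the nonempty subsets of $U_I$, again up to a positive factor. They are combined by Dempster's rule.

**EXAMPLE 3** Let a finite group $\Gamma$ act on every $U_i$, and hence on every $U_I$ coordinate by coordinate. Keep only the probabilistic valuations that are invariant under $\Gamma$. Products and marginals of invariant maps are invariant, so this is a theory of its own, which we call a *symmetric theory*.

An observation in [1] is a valuation on one variable that cannot be refined without reaching the contradiction. Such a valuation is called absorbent. In a symmetric theory the indicator of any orbit is absorbent. A product of two orbits, however, need not be an orbit, and loops can detect this.

**EXAMPLE 4** Take the arcs $1\to2$, $1\to3$, $2\to4$, $3\to4$. Let $X_j=(b_j,g_j)\in\mathbb Z_2^2$ for $j=1,2,3$, and let $X_4\in\mathbb Z_2$. The group $\mathbb Z_2$ acts by flipping $g_1,g_2,g_3$ together. Let $b_1,b_2,b_3,g_1$ be independent and uniform, and put

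$$g_2=g_1,\qquad g_3=g_1+b_1,\qquad X_4=g_2+g_3 .$$

All four conditional tables are invariant, and the indicator of $b_j=0$ is an observation of $X_j$. We have $D(\{1\},\{2,3\},\{4\})=0$. Nevertheless $X_4=b_1$. Thus $X_4$ is uniform after observing $X_2$ and $X_3$, and it becomes certain when $X_1$ is also observed.

The coherence theorem is therefore false on general graphs, and a different criterion is required. We take as a parameter a family $\mathcal S$ of sets on which the combined evidence is assumed absorbent. The assumptions of [1] correspond to the sets with at most one element. Our main result, Proposition 8, decides for every graph and every such family which changes of evidence are guaranteed not to affect a given 'a posteriori' valuation, provided that the contradiction does not arise. Proposition 9 gives the resulting criterion under the assumptions of [1]. Proposition 10 identifies the graphs on which it agrees with d-separation for single variables.

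In Probability Theory, Geiger, Verma and Pearl [5] proved that d-separation is sound and complete, and Shachter [6] gave a simple algorithm for finding the tables and observations needed by a query. Outside probability, the closest results are the following:

- Shenoy [7] studies conditional independence for valuations that admit a removal operation.
- Halpern [8] treats algebraic conditional plausibility measures.
- Henson, Lal and Pusey [9] treat the classical observed nodes of generalized probabilistic theories.
- Fritz and Klingler [10] treat Markov categories with conditionals.

Each of these settings has structure that the axioms of [1] do not supply, and each leads to the usual independences. We assume no division and no existence of conditionals. We recover d-separation as one extreme case, and we claim no novelty for that case in Probability Theory. To our knowledge the other criteria, and their completeness, are new. We study the invariance of 'a posteriori' valuations. The converse problem solved in [10], of deriving a factorization from independences, is not considered.

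Some ingredients are borrowed. Pruning non-ancestors and separating in the moral graph are standard [4, 6]. That a symmetry restriction produces joint information invisible to local observations is the theme of Centeno et al. [11]. Grading this effect by the number of parties resembles the limited holism of Hardy and Wootters [12]. Our counterexamples adapt the parity constructions of Tseitin [13] and of Cai, Fürer and Immerman [14]. We merge them by a direct product, as Geiger and Pearl do in [15].

Section 2 gives the axioms and the conditions on the evidence. Section 3 associates with each query a set of nodes, its core. Section 4 shows that the core suffices to answer the query, and Section 5 shows that all of it is needed. Section 6 contains the main result and its consequences.

## 2. VALUATION-BASED SYSTEMS AND EVIDENCE

A *theory* has a set $\mathcal V_I$ of valuations for each $I\subseteq N$. If $W\in\mathcal V_I$, we call $I$ the *domain* of $W$. Combination takes $W\in\mathcal V_I$ and $W'\in\mathcal V_J$ to $W\otimes W'\in\mathcal V_{I\cup J}$. For $L\subseteq I$, marginalization takes $W$ to $W^{\downarrow L}\in\mathcal V_L$. The elements of $\mathcal V_\emptyset$ are called *scalars*. The axioms of [1], of which the first three come from [3], are these.

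**Axiom 1** Combination is commutative and associative.

**Axiom 2** $(W^{\downarrow J})^{\downarrow I}=W^{\downarrow I}$ whenever $I\subseteq J\subseteq K$ and $W\in\mathcal V_K$.

**Axiom 3** $(W\otimes W')^{\downarrow I}=W\otimes W'^{\downarrow I\cap J}$ whenever $W\in\mathcal V_I$ and $W'\in\mathcal V_J$.

**Axiom 4** A unique $V_0\in\mathcal V_N$ satisfies $V_0^{\downarrow I}\otimes W=W$ whenever the domain of $W$ contains $I$.

**Axiom 5** A unique $V_c\in\mathcal V_N$, the contradiction, satisfies $V_c\otimes W=V_c$ for all $W$.

**Axiom 6** The only scalars are $V_0^{\downarrow\emptyset}$ and $V_c^{\downarrow\emptyset}$.

Often a weaker form of Axiom 4 is enough.

**Axiom 4′** For each $I$ there is $e_I\in\mathcal V_I$ such that $e_I\otimes W=W$ whenever the domain of $W$ contains $I$.

Under Axiom 4 we have $e_I=V_0^{\downarrow I}$. An empty combination means $e_\emptyset$. Under Axiom 5 we write $z_I=V_c^{\downarrow I}$. Applying Axiom 3 to $W\otimes V_c$ gives

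$$W\otimes z_I=z_I\qquad(W\in\mathcal V_I).\tag{1}$$

From now on every theory satisfies Axioms 1–3 and 4′. Further axioms are mentioned when they are used.

Every semiring gives such a theory. Probability Theory and Belief Functions satisfy Axioms 1–6 [1]. So does every symmetric theory, because it is closed under the probabilistic operations and contains the constant maps and the zero maps.

**DEFINITION 1** *Let $O\in\mathcal V_S$. Under Axiom 5, $O$ is absorbent if $O\ne z_S$ and $O\otimes W\in\{O,z_S\}$ for every $W\in\mathcal V_S$. An observation is an absorbent valuation on one variable. In any theory, $O$ is sharp if for every $W\in\mathcal V_S$ there is a scalar $c$ with $O\otimes W=O\otimes c$.*

The first two notions are those of [1]. Sharpness is a substitute for absorbency that does not refer to the contradiction.

**DEFINITION 2** *A system on $G$ consists of valuations $V_v\in\mathcal V_{F(v)}$, $v\in N$, which are conditional, meaning that $V_v^{\downarrow P(v)}=e_{P(v)}$. Evidence on $J$ consists of valuations $O_j\in\mathcal V_{\{j\}}$, $j\in J$. We put $O_S=\bigotimes_{j\in S}O_j$. The 'a posteriori' valuation on $K$ is*

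$$PS(K\mid J)=\Big(\bigotimes_{v\in N}V_v\otimes O_J\Big)^{\downarrow K}.$$

*Under Axiom 5, the evidence is consistent on $J$ if $PS(\emptyset\mid J)\neq z_\emptyset$.*

Consistency is the form of non-contradiction used in [1, Proposition 9].

**DEFINITION 3** *A blocking family is a family $\mathcal S$ of subsets of $N$ that contains $\emptyset$ and is closed under taking subsets. The evidence is $\mathcal S$-absorbent on $J$ if $O_S$ is absorbent for every nonempty $S\in\mathcal S$ with $S\subseteq J$. Evidence that is $\mathcal S$-sharp on $J$ is defined in the same way. The family of all sets with at most $r$ elements is denoted by $\mathcal S_r$.*

**EXAMPLE 5** Arbitrary evidence is $\mathcal S_0$-sharp. The $\mathcal S_1$-absorbent evidence is precisely a family of observations. Point masses in Probability Theory and Belief Functions are $\mathcal S_n$-absorbent. Indicators of points over any semiring are $\mathcal S_n$-sharp, because $1_u\otimes W=1_u\otimes W(u)$. In a symmetric theory, $O_S$ is absorbent whenever it is the indicator of one orbit of $U_S$, since invariant maps are constant on orbits.

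We need two elementary propositions.

**PROPOSITION 1**

(a) If $c$ is a scalar and $L$ is contained in the domain of $W$, then $(c\otimes W)^{\downarrow L}=c\otimes W^{\downarrow L}$.

(b) If $A\subsetneq A'$ are ancestral and the domain of $W$ is contained in $A$, then

$$\Big(\bigotimes_{v\in A'}V_v\otimes W\Big)^{\downarrow A}=\bigotimes_{v\in A}V_v\otimes W .$$

*Proof* (a) We have $c\otimes W=(c\otimes e_L)\otimes W$. By Axiom 3, its marginal on $L$ is $c\otimes e_L\otimes W^{\downarrow L}=c\otimes W^{\downarrow L}$.

(b) Let $v$ be the last node of $A'\setminus A$ in a topological order. It has no child in $A'$, so $A''=A'\setminus\{v\}$ is ancestral. The valuation $R=\bigotimes_{w\in A''}V_w\otimes W$ has domain $A''$, and Axiom 3 gives

$$(R\otimes V_v)^{\downarrow A''}=R\otimes V_v^{\downarrow P(v)}=R .$$

Repeat this step and use Axiom 2. ■

**PROPOSITION 2** Assume Axioms 1–5. If the evidence is consistent on $J$, $S\subseteq J$, and $O_S$ is absorbent, then $O_S^{\downarrow\emptyset}=PS(\emptyset\mid J)$ and $O_S$ is sharp.

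*Proof* Write $\bigotimes_vV_v\otimes O_J=O_S\otimes R$ with $R\in\mathcal V_N$. By Axioms 2 and 3,

$$PS(\emptyset\mid J)=(O_S\otimes R^{\downarrow S})^{\downarrow\emptyset}.$$

The valuation in parentheses is $O_S$ or $z_S$, and consistency excludes $z_S$. This proves the first assertion.

Next, $O_S\otimes z_\emptyset=O_S\otimes(e_S\otimes z_\emptyset)$ is also $O_S$ or $z_S$. By Proposition 1(a) and (1), its marginal on $\emptyset$ is $z_\emptyset$, which differs from $O_S^{\downarrow\emptyset}$. Hence $O_S\otimes z_\emptyset=z_S$. For $W\in\mathcal V_S$, the valuation $O_S\otimes W$ is therefore $O_S\otimes e_\emptyset$ or $O_S\otimes z_\emptyset$. ■

## 3. THE CORE OF A DIRECTED ACYCLIC GRAPH

In this section and the next two, we fix a blocking family $\mathcal S$, a nonempty set $K$, and a set $J$ disjoint from $K$. We put $A=A(J\cup K)$.

**DEFINITION 4** *For $B\subseteq C\subseteq A$, the boundary of $B$ in $C$ is*

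$$\partial_CB=F(B)\cap\big(F(C\setminus B)\cup K\big).$$

*The set $B$ is detachable from $C$ if it is nonempty, $\partial_CB\subseteq J$, and $\partial_CB\in\mathcal S$. The set $C$ is tight if no set is detachable from it. A reduction is a sequence $A=C_0\supset\dots\supset C_m$ in which each $C_t\setminus C_{t+1}$ is detachable from $C_t$ and $C_m$ is tight.*

Reductions exist because $A$ is finite. It is immediate from the definition that

$$\partial_T(B\cap T)\subseteq\partial_CB\qquad\text{whenever }B,T\subseteq C.\tag{2}$$

**PROPOSITION 3** All reductions end at the same set $C$, and it has the following properties.

(a) $C$ contains every tight subset of $A$.

(b) $K\subseteq C$.

(c) If $x\in F(C)\setminus J$, $v\in A$ and $x\in F(v)$, then $v\in C$.

*Proof* Fix a reduction, and put $C=C_m$ and $B_t=C_t\setminus C_{t+1}$.

Suppose that $T\subseteq C_t$ is tight. By (2), the boundary of $B_t\cap T$ in $T$ is a subset of $J$ belonging to $\mathcal S$. Hence $B_t\cap T=\emptyset$ and $T\subseteq C_{t+1}$. Induction gives (a). Applying (a) to the ends of two reductions shows that they coincide.

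A node of $K\cap B_t$ would lie in $\partial_{C_t}B_t\subseteq J$, which is impossible. This gives (b).

In (c), if $v\in B_t$ for some $t$, then $x\in F(B_t)\cap F(C_{t+1})\subseteq J$, contrary to the hypothesis. ■

**DEFINITION 5** *The set $C$ of Proposition 3 is the core of the query, written $C(K\mid J)$. Its support is $Z(K\mid J)=F(C(K\mid J))$.*

The core does not shrink when the set of observed nodes changes only outside the support.

**PROPOSITION 4** If $J'$ is disjoint from $K$ and $J\triangle J'$ does not meet $Z(K\mid J)$, then $C(K\mid J)\subseteq C(K\mid J')$.

*Proof* Let $C=C(K\mid J)$ and $v\in C$. Follow a directed path from $v$ to $J\cup K$, possibly of length zero, and stop at its first node $x$ in $J\cup K$. Repeated use of Proposition 3(c) shows that every node of this path is in $C$. Hence $x\in J'\cup K$, and so $C\subseteq A(J'\cup K)$.

Every boundary in $C$ is a subset of $F(C)$, so it is contained in $J'$ exactly when it is contained in $J$. Thus $C$ is also tight for $J'$, and Proposition 3(a) applies. ■

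For the two most important blocking families, the support can be read from the moral graph.

**PROPOSITION 5** Let $x\in A$. If some $S\in\mathcal S$ with $S\subseteq J\setminus\{x\}$ separates $x$ from $K$ in $M(A)$, then $x\notin Z(K\mid J)$. The converse holds for $\mathcal S=\mathcal S_1$ and for $\mathcal S=\mathcal S_n$.

*Proof* Write $C$ and $Z$ for the core and its support. Let $R$ be the set of nodes of $A\setminus S$ that $S$ separates from $K$, and let

$$B=\{v\in A:F(v)\cap R\ne\emptyset\}.$$

Families are complete in $M(A)$, so $F(B)\subseteq R\cup S$. Also, $F(A\setminus B)\cup K$ does not meet $R$. Therefore $\partial_AB\subseteq S$. By (2) and tightness, $B\cap C=\emptyset$. Hence $Z$ does not meet $R$, which contains $x$.

For the converse, first let $\mathcal S=\mathcal S_n$. Suppose that a path from $x$ to $K$ avoids $J\setminus\{x\}$. Its last node is in $Z$. By Proposition 3(c), every neighbor of a node of $Z\setminus J$ is in $Z$. Moving backwards along the path, we get $x\in Z$. So if $x\notin Z$, the set $J\setminus\{x\}$ separates $x$ from $K$.

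Now let $\mathcal S=\mathcal S_1$, and fix a reduction. Let $M_t$ be the graph on $F(C_t)$ in which two nodes are adjacent when both lie in some $F(v)$ with $v\in C_t$. Put

$$B_t=C_t\setminus C_{t+1},\qquad S_t=F(B_t)\cap F(C_{t+1}),\qquad R_t=F(C_t)\setminus F(C_{t+1}).$$

Since $K\subseteq C_{t+1}$, the set $S_t$ is the boundary of $B_t$ in $C_t$. It is thus a subset of $J$ with at most one element. In $M_t$, the neighbors of $R_t$ lie in $R_t\cup S_t$.

We claim that each path of $M(A)$ with both ends in $F(C_t)$ is a path of $M_t$. This is clear for $t=0$. Assume it for $t$, and take a path with both ends in $F(C_{t+1})$. If it visited $R_t$, it would enter and leave through two different nodes of $S_t$, which is impossible. So it avoids $R_t$. None of its edges lies in $F(B_t)$, because $F(B_t)\setminus R_t=S_t$ has at most one element. Hence it is a path of $M_{t+1}$, and the claim follows.

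If $x\in A\setminus Z$, then $x\in R_t$ for some $t$. By the claim, every path from $x$ to $K$ lies in $M_t$. It ends outside $R_t$, so it meets $S_t$. ■

## 4. PROPAGATION RESTRICTED TO THE CORE

For $K\subseteq C\subseteq A$, define

$$Q(C)=\Big(\bigotimes_{v\in C}V_v\otimes O_{J\cap F(C)}\Big)^{\downarrow K}.$$

We show that the valuations outside the core, and the evidence outside its support, contribute only a scalar.

**PROPOSITION 6** Let the evidence be $\mathcal S$-sharp on $J$. Put $C=C(K\mid J)$ and $Z=F(C)$.

(a) $PS(K\mid J)=c\otimes Q(C)$ for some scalar $c$.

(b) If Axioms 1–6 hold and the evidence is consistent on $J$, then $PS(K\mid J)=Q(C)$.

(c) Suppose that Axioms 1–5 hold and that the evidence on $J$ is consistent and consists of observations. If $J\cap Z\ne\emptyset$, then $PS(K\mid J)=Q(C)$. If $J\cap Z=\emptyset$, then $PS(K\mid J)=O_j^{\downarrow\emptyset}\otimes Q(C)$ for every $j\in J$.

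*Proof* (a) Proposition 1(b) and Axiom 2 give $PS(K\mid J)=Q(A)$. Consider one step of a reduction, with $B=C_t\setminus C_{t+1}$. Since $K\subseteq C_{t+1}$, the boundary of $B$ is $S=F(B)\cap F(C_{t+1})$. Put

$$\alpha=\bigotimes_{v\in B}V_v\otimes O_{J\cap(F(B)\setminus S)},\qquad \beta=\bigotimes_{v\in C_{t+1}}V_v\otimes O_{J\cap F(C_{t+1})}.$$

Their domains are $F(B)$ and $F(C_{t+1})$. By Axioms 2 and 3,

$$Q(C_t)=(\beta\otimes\alpha)^{\downarrow K}=(\beta\otimes\alpha^{\downarrow S})^{\downarrow K}.$$

If $S=\emptyset$, then $\alpha^{\downarrow S}$ is a scalar. Otherwise $O_S$ is sharp and is a factor of $\beta$. In both cases $\beta\otimes\alpha^{\downarrow S}=\beta\otimes c_t$ for some scalar $c_t$. Proposition 1(a) gives $Q(C_t)=c_t\otimes Q(C_{t+1})$, and we let $c$ be the combination of the $c_t$. Marginalizing once more, we also obtain

$$PS(\emptyset\mid J)=c\otimes Q(C)^{\downarrow\emptyset}.\tag{3}$$

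(b) By (1), (3) and consistency, $c\neq z_\emptyset$. Axiom 6 then gives $c=e_\emptyset$.

(c) Suppose first that $j\in J\cap Z$. Write $Q(C)=(O_j\otimes R)^{\downarrow K}$ with $R\in\mathcal V_Z$. Then $PS(K\mid J)=(c\otimes O_j\otimes R)^{\downarrow K}$. By absorbency, $c\otimes O_j$ is $O_j$ or $z_{\{j\}}$. In the second case, Axioms 2 and 3 and (1) would give

$$PS(\emptyset\mid J)=\big(z_{\{j\}}\otimes R^{\downarrow\{j\}}\big)^{\downarrow\emptyset}=z_\emptyset .$$

So $c\otimes O_j=O_j$, and $PS(K\mid J)=Q(C)$.

Suppose now that $J\cap Z=\emptyset$. Proposition 3(c) with $v=x$ shows that $Z=C$, so $C$ is ancestral. Proposition 1(b), applied to $\emptyset\subsetneq C$, gives $Q(C)^{\downarrow\emptyset}=e_\emptyset$. By (3) and Proposition 2, $c=PS(\emptyset\mid J)=O_j^{\downarrow\emptyset}$ for every $j\in J$. ■

## 5. SYSTEMS IN WHICH THE WHOLE CORE IS RELEVANT

We now place a parity condition on each family of the core. Tightness will ensure that the evidence is absorbent on all the required sets. The sum of all the parity conditions will nevertheless be detectable on $K$.

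**PROPOSITION 7** Put $C=C(K\mid J)$ and $Z=F(C)$. There exist a symmetric theory, a system on $G$ with strictly positive valuations, and evidence on all of $N$ given by indicators of nonempty invariant sets, with the following properties.

(a) For every nonempty $S\in\mathcal S$, the valuation $O_S$ is the indicator of one orbit.

(b) If $L$ is disjoint from $K$ and $J\triangle L$ meets $Z$, then $PS(K\mid L)\ne PS(K\mid J)$.

(c) For every $v\in C$, replacing $V_v$ by $e_{F(v)}$ changes $PS(K\mid J)$.

*Proof* **The theory.** For $x\in Z$, let $T_x=\{v\in C:x\in F(v)\}$, which is nonempty. Let $Y_x=\mathbb Z_2^{T_x}$, and let $E_x$ be its subgroup of vectors with coordinate sum zero. With $*$ a new symbol, define the following.

| Node $x$ | $U_x$ | $\Gamma_x$ | $O_x$ is the indicator of |
|---|---|---|---|
| $x\in K$ | $Y_x\cup\{*\}$ | $Y_x$ | $\{*\}$ |
| $x\in Z\cap J$ | $Y_x$ | $E_x$ | $E_x$ |
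| $x\in Z\setminus(J\cup K)$ | $E_x\cup\{*\}$ | $E_x$ | $\{*\}$ |
| $x\notin Z$ | $\{*\}$ | trivial | $\{*\}$ |

The group is

$$\Gamma=\Big\{\gamma\in\prod_{x\in Z}\Gamma_x:\ \sum_{x\in F(v)}\gamma_{x,v}=0\ \text{ for all }v\in C\Big\}.$$

An element $\gamma$ adds $\gamma_x$ to the vectors of $U_x$ and fixes $*$. Each $O_x$ is invariant.

For $v\in T_x$, put $\varphi_{x,v}(y)=(-1)^{y_v}$ on vectors, and $\varphi_{x,v}(*)=0$. For $B\subseteq C$, put

$$\varphi_{x,B}=\prod_{v\in B\cap T_x}\varphi_{x,v}.$$

We say that $B$ *splits* $x$ if $B\cap T_x$ is neither empty nor all of $T_x$. On vectors, $\varphi_{x,B}$ is a character. It is trivial on $Y_x$ exactly when $B\cap T_x=\emptyset$, and it is trivial on $E_x$ exactly when $B$ does not split $x$. Recall that a nontrivial character sums to zero over its group.

If $B$ meets no $T_k$ with $k\in K$, then $\partial_CB$ is the set of nodes split by $B$. Tightness therefore gives the following fact.

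> (★) Suppose that $B\subseteq C$ meets no $T_k$ with $k\in K$, and that the nodes it splits all lie in some $S\in\mathcal S$ with $S\subseteq J$. Then $B=\emptyset$.

**The system.** Put $V_v=1$ for $v\notin C$, and

$$V_v(u)=1+\tfrac12\prod_{x\in F(v)}\varphi_{x,v}(u_x)\qquad(v\in C).$$

These maps are strictly positive. The equations defining $\Gamma$ make them invariant.

To see that $V_v$ is conditional for $v\in C$, it suffices to check that $\varphi_{v,v}$ sums to zero over $U_v$. If $v\in J\cup K$, this holds because $\varphi_{v,v}$ is nontrivial on $Y_v$. Otherwise $v$ has a child in $A$, and that child belongs to $C$ by Proposition 3(c). Then $|T_v|\ge2$, so $\varphi_{v,v}$ is nontrivial on $E_v$.

**Proof of (a).** Put $S_0=S\cap J\cap Z$, which belongs to $\mathcal S$. On $S\setminus S_0$ the evidence selects fixed points. It therefore suffices to show that $\Gamma$ projects onto $\prod_{s\in S_0}E_s$.

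Let $\ell$ be a $\mathbb Z_2$-linear form on this product that vanishes on the projection of $\Gamma$. Regarded as a form on $\prod_{x\in Z}\Gamma_x$, it vanishes on $\Gamma$. It is consequently a sum of some of the forms defining $\Gamma$. That is, for some $B\subseteq C$,

$$\ell(\gamma)=\sum_{x\in Z}\ \sum_{v\in B\cap T_x}\gamma_{x,v}.$$

Now $\ell$ is zero on $\Gamma_x$ for each $x\notin S_0$. Thus $B$ meets no $T_k$ with $k\in K$, and it splits no node outside $S_0$. By (★), $B=\emptyset$ and $\ell=0$. Hence the projection is onto.

**Proof of (b) and (c).** Let $L$ be any set disjoint from $K$. For $x\in Z\setminus K$, let $m_x^L(B)$ be the mean of $\varphi_{x,B}$ over the set selected by $O_x$ if $x\in L$, and over $U_x$ if $x\notin L$. Expanding $\prod_{v\in C}V_v$, we see that $PS(K\mid L)$ is represented by

$$f_L=\sum_{B\subseteq C}2^{-|B|}\Big(\prod_{x\in Z\setminus K}m^L_x(B)\Big)\psi_B,\qquad \psi_B(u)=\prod_{k\in K}\varphi_{k,B}(u_k).\tag{4}$$

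If $B\cap T_x=\emptyset$, then $m_x^L(B)=1$. If $B$ splits $x$, then $m_x^L(B)=0$. If $T_x\subseteq B$, the value of $m_x^L(B)$ is as follows.

| | $x\in L$ | $x\notin L$ |
|---|---|---|
| $x\in J$ | $1$ | $0$ |
| $x\notin J$ | $0$ | $\lvert E_x\rvert/(\lvert E_x\rvert+1)$ |

Call $B$ *closed* if it splits no node of $Z\setminus K$. Only closed sets contribute to (4).

The maps $\psi_B$ with $B$ closed are linearly independent. Indeed, their restrictions to $\prod_{k\in K}Y_k$ are characters, so it is enough to show that these characters are distinct. If $B$ and $B'$ give the same character, then $B\triangle B'$ meets no $T_k$ with $k\in K$ and splits no node. Applying (★) with $S=\emptyset$ gives $B=B'$.

The coefficient of $\psi_\emptyset$ is always $1$. Hence $f_L$ and $f_J$ can be proportional only if all their coefficients agree. The set $C$ is closed and nonempty. By the table, the coefficient of $\psi_C$ is positive in $f_J$, and it is zero in $f_L$ whenever $J\triangle L$ meets $Z$. This proves (b).

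Replacing $V_v$ by $1$ deletes from $f_J$ the terms with $v\in B$. The term of $\psi_\emptyset$ remains and that of $\psi_C$ disappears. This proves (c). ■

## 6. IRRELEVANCE AND CONDITIONAL INDEPENDENCE

**DEFINITION 6** *Fix $G$ and $\mathcal S$. Let $K\ne\emptyset$, and let $J,J'$ be disjoint from $K$. We write $J\equiv_KJ'$ when*

$$(J\triangle J')\cap\big(Z(K\mid J)\cup Z(K\mid J')\big)=\emptyset .$$

When $J$ and $J'$ are compared, the evidence is one family $\{O_j\}_{j\in J\cup J'}$. Thus a node in both sets carries the same valuation in both. We can now state the main result.

**PROPOSITION 8** Let $G$ be any directed acyclic graph and $\mathcal S$ any blocking family. Below, $K$ is nonempty and $J,J'$ are disjoint from $K$.

(a) Assume Axioms 1–3 and 4′. If $J\equiv_KJ'$ and the evidence is $\mathcal S$-sharp on $J$ and on $J'$, then
$$PS(K\mid J)\otimes PS(\emptyset\mid J')=PS(K\mid J')\otimes PS(\emptyset\mid J).$$

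(b) Assume Axioms 1–6. If $J\equiv_KJ'$ and the evidence is $\mathcal S$-absorbent and consistent on $J$ and on $J'$, then
$$PS(K\mid J)=PS(K\mid J').$$
Axiom 6 can be omitted if $\mathcal S_1\subseteq\mathcal S$ and $J\cap J'\ne\emptyset$.

(c) There exist a theory satisfying Axioms 1–6, a system on $G$, and evidence that is $\mathcal S$-absorbent and consistent on every subset of $N$, such that simultaneously for all $K,J,J'$,
$$PS(K\mid J)=PS(K\mid J')\iff J\equiv_KJ'.$$
The theory can be taken symmetric, and the valuations of the system strictly positive.

*Proof* Suppose that $J\equiv_KJ'$. By Proposition 4, applied in both directions, the two queries have the same core $C$. Moreover $J\cap F(C)=J'\cap F(C)$, so they have the same valuation $Q=Q(C)$.

(a) By Proposition 6(a), $PS(K\mid J)=c\otimes Q$ and $PS(K\mid J')=c'\otimes Q$ for some scalars $c,c'$. By (3), both sides of the identity equal $c\otimes c'\otimes Q\otimes Q^{\downarrow\emptyset}$.

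(b) Proposition 2 shows that the evidence is $\mathcal S$-sharp on $J$ and on $J'$. Under Axiom 6, Proposition 6(b) shows that both valuations equal $Q$. Under the alternative hypothesis, choose $j\in J\cap J'$. By Proposition 6(c), either both equal $Q$ or both equal $O_j^{\downarrow\emptyset}\otimes Q$.

(c) For each pair $p=(J,K)$ of disjoint sets with $K\neq\emptyset$, take the objects $U_x^p,\Gamma^p,V_v^p,O_x^p$ of Proposition 7. Define

$$U_x=\prod_pU_x^p,\qquad\Gamma=\prod_p\Gamma^p,\qquad V_v(u)=\prod_pV^p_v(u^p),\qquad O_x(u)=\prod_pO^p_x(u^p).$$

The $V_v$ are invariant, conditional and strictly positive. A product of orbits of the groups $\Gamma^p$ is an orbit of $\Gamma$, so the evidence is $\mathcal S$-absorbent. Positivity makes it consistent on every set. Thus (b) gives the implication from right to left.

Each 'a posteriori' valuation is the product, over $p$, of the corresponding valuations in the components. Summing out all components but one recovers the remaining factor up to a positive constant. So equality in the product implies equality in every component. If $J\not\equiv_KJ'$, Proposition 7(b) shows that equality fails in the component $(J,K)$ or in the component $(J',K)$. ■

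The core is also exactly the set of nodes whose valuations must be consulted, in theories satisfying Axioms 1–6 with consistent $\mathcal S$-absorbent evidence. By Propositions 2 and 6(b) no other $V_v$ is needed, and by Proposition 7(c) none in the core can be ignored in general.

We next specialize to the assumptions of [1], and to the opposite extreme.

**PROPOSITION 9** Let $I,J,K$ be pairwise disjoint, with $K\ne\emptyset$, and let $M=M(A(I\cup J\cup K))$. The following statements are equivalent.

(i) $PS(K\mid I\cup J)=PS(K\mid J)$ for every theory satisfying Axioms 1–6, every system on $G$, and every family of observations that is consistent on $J$ and on $I\cup J$.

(ii) Each $i\in I$ is separated from $K$ in $M$ by a set $S_i\subseteq J$ with at most one element.

If $J\neq\emptyset$, then (ii) implies the equality in (i) under Axioms 1–5 alone.

For $\mathcal S=\mathcal S_n$, on the other hand, $J\equiv_KI\cup J$ holds if and only if $D(I,J,K)=0$.

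*Proof* We prove the following for $\mathcal S\in\{\mathcal S_1,\mathcal S_n\}$: the relation $J\equiv_KI\cup J$ holds exactly when each $i\in I$ is separated from $K$ in $M$ by some $S_i\in\mathcal S$ contained in $J$. All the assertions then follow from Proposition 8 and the moral graph form of d-separation.

Suppose that the sets $S_i$ exist. Proposition 5 gives $i\notin Z(K\mid I\cup J)$. The graph $M(A(J\cup K))$ is a subgraph of $M$, so either it does not contain $i$, or $S_i$ separates $i$ from $K$ in it. In both cases $i\notin Z(K\mid J)$.

Conversely, suppose that $I$ does not meet $Z(K\mid I\cup J)$. By Proposition 5, each $i\in I$ is separated from $K$ in $M$ by a member of $\mathcal S$ contained in $(I\cup J)\setminus\{i\}$. We must show that the separator can be chosen inside $J$.

Let $\mathcal S=\mathcal S_n$. If a path from $I$ to $K$ avoided $J$, its last node in $I$ would have no such separator. So we can take $S_i=J$.

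Let $\mathcal S=\mathcal S_1$. If $i$ is not connected to $K$, take $S_i=\emptyset$. Otherwise, among the nodes of $(I\cup J)\setminus\{i\}$ that separate $i$ from $K$, choose a node $y$ nearest to $K$. It lies on a shortest path from $i$ to $K$, so it is strictly nearer to $K$ than $i$. If $y\in I$, some $y'\in I\cup J$ separates $y$ from $K$ and is nearer still. Then $y'$ also separates $i$ from $K$, contrary to the choice of $y$. Hence $y\in J$. ■

We can now delimit the theorem of [1]. Call $G$ *coherent* if statement (i) holds for $\{i\},J,\{k\}$ whenever $D(\{i\},J,\{k\})=0$. Since d-separation of sets implies d-separation of their elements, this is the conclusion of [1, Proposition 12].

**PROPOSITION 10** $G$ is coherent if and only if, for every ancestral set $A$, any two non-adjacent nodes of $M(A)$ are separated by a set with at most one element. Every polytree has this property.

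*Proof* Suppose that the condition fails for $i,k\in A$, and put $J=A\setminus\{i,k\}$. Then $J$ separates $i$ from $k$ in $M(A)$, so $D(\{i\},J,\{k\})=0$. But statement (ii) of Proposition 9 fails, so $G$ is not coherent.

Now suppose that the condition holds and that $D(\{i\},J,\{k\})=0$. We work in $M(A(J\cup\{i,k\}))$. If $i$ and $k$ are not connected, then (ii) holds. Otherwise a shortest path between them has an inner node $y\in J$. Its two neighbors $a,b$ on that path are non-adjacent. By the condition they are separated by a single node, which can only be $y$. A path from $i$ to $k$ avoiding $y$ would give a walk from $a$ to $b$ avoiding $y$. So $y$ separates $i$ from $k$, and (ii) holds.

Finally, let $G$ be a polytree. Consider the bipartite graph that joins each $x\in A$ to the families $F(v)$, $v\in A$, containing it. It is a forest, because it is obtained from the undirected graph underlying $G$ on $A$ by splitting each node $v$ into two adjacent nodes, $v$ and $F(v)$. If two non-adjacent nodes of $M(A)$ are connected, their unique path in this forest passes through a third node of $A$. That node separates them in $M(A)$. ■

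The condition says that every ancestral moral graph is a block graph. It also holds for graphs with loops, such as the one with arcs $1\to2$, $1\to3$, $2\to3$, $3\to4$. The following examples mark the limits of the results.

**EXAMPLE 6** The restriction to a single variable $k$ in [1] is essential, even in polytrees. In $1\leftarrow2\leftarrow3\to4\to5$, take $I=\{3\}$ and $J=\{2,4\}$. Statement (ii) holds for $K=\{1\}$ and for $K=\{5\}$, but it fails for $K=\{1,5\}$. So an observation of $X_3$ can change the joint valuation of $(X_1,X_5)$, although it changes neither marginal.

**EXAMPLE 7** No fixed bound on the number of jointly absorbent observations is enough to justify d-separation in all graphs. Let $|J|=r+1$, and take the arcs $i\to j\to k$ for $j\in J$, with $K=\{k\}$.

For $\mathcal S_{r+1}$, Proposition 5 gives $J\equiv_KJ\cup\{i\}$. For $\mathcal S_r$, the whole node set is tight for the query $(K\mid J)$. Indeed, a detachable set cannot contain $k$. Every other family contains the unobserved node $i$, so a detachable set would have to be $J\cup\{i\}$, whose boundary $J$ is too large. Hence $J\not\equiv_KJ\cup\{i\}$.

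For $r\geq2$, once $i$ is observed, the nodes of $J$ can be detached one at a time, and then $i$. So $i$ lies in only one of the two supports. This is why Definition 6 uses both.

**EXAMPLE 8** Axiom 6 cannot be omitted from Proposition 9 when $J=\emptyset$. Take pairs of probabilistic valuations, with operations performed componentwise. Axioms 1–5 hold, and $(1_u,0)$ is an observation. In a graph with two isolated nodes and positive valuations, this observation on one node changes the valuation $(p,q)$ of the other into $(p,0)$.

**EXAMPLE 9** Possibility Theory, which violates Axiom 6, is covered by Proposition 8(a). Suppose that the evidence consists of indicators of points and that $D(I,J,K)=0$. Put $\pi=PS(K\mid J)$ and $\pi'=PS(K\mid I\cup J)$, with maxima $h$ and $h'$. Then $\min(\pi,h')=\min(\pi',h)$. Since $\pi'\le\pi\le h$, we obtain $\pi'=\min(\pi,h')$. Thus, on any graph, the new evidence only truncates $\pi$ at the new degree of consistency.

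Finally, the criteria can be checked efficiently.

**PROPOSITION 11** Statement (ii) of Proposition 9 can be tested in time linear in the size of $G$. For $\mathcal S=\mathcal S_r$, with $r$ part of the input, the core can be computed in polynomial time.

*Proof* For $K\subseteq C\subseteq N$, let $H_C$ be the bipartite graph that joins each $x\in F(C)$ to the families $F(v)$, $v\in C$, containing it. Add a root $\rho$ adjacent to the nodes of $K$. The size of $H_C$ is linear in that of $G$.

Take $C=A(I\cup J\cup K)$. A subset of $J$ separates $i$ from $K$ in $M(C)$ exactly when it separates $i$ from $\rho$ in $H_C$. One depth-first search from $\rho$ finds the unreachable nodes and the subtrees cut off by each single node [16]. One further pass tests (ii).

For the second assertion, if $B$ is detachable from $C$, then $\partial_CB$ separates the families of $B$ from $\rho$ in $H_C$. Conversely, suppose that $S\subseteq J$ with $|S|\le r$ separates some family from $\rho$. The families in its component of $H_C-S$ define a nonempty set $B$ with $\partial_CB\subseteq S$, so $B$ is detachable. We can therefore find a detachable set, or certify tightness, by at most $n$ minimum cut computations, with capacity one on the nodes of $J$ and infinite capacity elsewhere. A reduction has at most $n$ steps. ■

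## 7. CONCLUSIONS

We have determined which statements of irrelevance follow from the axioms of Cano, Delgado and Moral in an arbitrary directed acyclic graph. An observation blocks as a cut node of the moral graph, but several observations need not block together. The polytree theorem is true because, between single variables of a polytree, one cut node always suffices. Assuming that larger combinations of observations are absorbent gives a strict hierarchy of criteria. Each is sound and complete for its assumptions, and the last one is d-separation.

Completeness refers to the class of all theories satisfying the axioms. A particular theory may validate more statements, as Probability Theory does. The blocking family is an assumption about the evidence actually entered, not about every absorbent valuation of the theory. We have made no attempt to keep the frames of the counterexamples small.

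The core may itself contain loops. In that case $Q(C)$ still has to be calculated by a general method, such as propagation in a hypertree [3]. The question raised in [1], of expressing Pearl's conditioning method abstractly, is not settled here. Example 4 shows that absorbency of single observations is not enough to justify cutting a loop at the observed nodes.
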